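# Collective graphical models, one individual at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheldon and Dietterich [1] prove that locally consistent contingency tables on a junction tree are the marginals of one nonnegative integer table, and they use this to initialize their sampler. We prove this by a single greedy induction, without first gluing pairs of tables. The resulting table is sparse, so the same argument solves the initialization problem for consistent, decomposable observations. We also give a shorter correctness proof for their own initialization algorithm, and short proofs of their Markov basis theorem and of log-concavity along degree-one and degree-two moves. The theorems are numbered as in [1] and its supplement. No proof here relies on a cited result.

## 1 Initialization

We take the main result of the supplement to [1] to be the extension theorem (Theorem 1), together with its algorithmic form (Theorem S.1). Section 1.1 fixes notation. Section 1.2 proves Theorem 1 with one loop, which also does the work of all three initialization algorithms of [1]. Section 1.3 explains this and then proves Theorem S.1 for the original algorithm.

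### 1.1 Tables and junction trees

Let $V$ be a finite set of variables with finite nonempty domains. For $A\subseteq V$, let $\mathcal X_A$ be the set of assignments to $A$, called *cells*. A *table* on $A$ is a function $\mathbf n_A:\mathcal X_A\to\mathbb Z_{\ge0}$. The table $\mathbf e_x$ is one at $x$ and zero elsewhere. For $B\subseteq A$, the *marginal* $\mathbf n_A\downarrow B$ is obtained by summing out $A\setminus B$. A table *extends* each of its marginals.

A *collection* $\mathcal A$ is a finite indexed family of subsets of $V$, which may be repeated or empty. A *configuration* $\mathbf n_{\mathcal A}$ has one table on each set. Write $\mathcal D\preceq\mathcal C$ if every set of $\mathcal D$ lies in a set of $\mathcal C$. Write $\mathbf n_{\mathcal D}\preceq\mathbf n_{\mathcal C}$ if every table of the first configuration is a marginal of a table of the second.

A *junction tree* for $\mathcal A$ is a tree on its sets in which the sets containing any given variable are connected. A collection that has one is *decomposable*. The *separator* of an edge is the intersection of its ends.

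A configuration is *locally consistent* if the tables at the ends of each edge have the same marginal on the separator. This includes empty separators, so all the tables have a common total $M$. It is *consistent* if its tables are marginals of one table on $V$. Consistency clearly implies local consistency.

### 1.2 Constructing $\mathbf n_V$ by subtraction

Root the junction tree, set $\mathbf n_V=0$, and repeat the following while the given tables are nonzero.

1. Choose a positive cell of the root table. Going down the tree, choose in each child a positive cell that agrees with the parent's chosen cell on their separator.
2. Combine the chosen cells into one $x\in\mathcal X_V$, and let $t$ be the least of their counts.
3. Subtract $t$ from each chosen cell, and add $t$ to $\mathbf n_V(x)$.

**Theorem 1.** *A locally consistent configuration on a junction tree is consistent. If its tables have $N$ positive cells in all, they are the marginals of a table on $V$ with at most $N$ positive cells.*

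*Proof.* Induct on $N$. If $N=0$, take the zero table. Otherwise $M>0$, so the root has a positive cell.

A positive cell of a parent makes the corresponding separator count positive. The child has the same separator count, so it has a positive cell agreeing with the parent's. Thus Step 1 succeeds. The chosen cells agree across edges, and the sets containing a variable are connected, so these cells are restrictions of one $x\in\mathcal X_V$. Variables in no set receive arbitrary values.

Step 3 subtracts the marginals of $t\,\mathbf e_x$. The remaining tables are therefore locally consistent. By the choice of $t$, they are nonnegative and integral and have fewer than $N$ positive cells. Extend them by induction, and add $t\,\mathbf e_x$. ∎

For a tree with two nodes, the theorem says that tables $\mathbf n_A,\mathbf n_B$ agreeing on $A\cap B$ have a common extension on $A\cup B$. Following [1], we call any such extension a *join* and denote it by $\mathbf n_A\vee\mathbf n_B$.

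The earlier proofs we know first glue two tables and then repeat the gluing over the tree. In [1], a join is built by solving a transportation problem for each separator cell. The joins are then organized by edge contraction or, as remarked there, by merging leaves. Atserias and Kolaitis [2, 3] also start from two tables. They obtain the support bound above using maximum flows and Carathéodory's theorem [2, Theorem 6]. Kolman and Koutecký [4] prove a polyhedral analogue by matching lists of partial assignments from the leaves upward.

The simplification here is that the greedy argument for a single transportation problem already works on the whole tree. The second induction and all intermediate tables disappear, and the support bound comes from the induction parameter.

Both ingredients are classical, and their combination may well be folklore. Step 1 is the tuple extension argument for acyclic databases [5], whose probabilistic counterpart goes back to Vorob'ev [6]. Step 3 is the subtraction used in the northwest corner rule and in path decompositions of flows [7].

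### 1.3 Constructing $\mathbf n_{\mathcal C}$ from $\mathbf n_{\mathcal D}$

In the initialization problem, $\mathcal D$ is decomposable, $\mathbf n_{\mathcal D}$ is consistent, and $\mathcal D\preceq\mathcal C$. We must find a consistent $\mathbf n_{\mathcal C}$ with $\mathbf n_{\mathcal D}\preceq\mathbf n_{\mathcal C}$.

Run the loop above on $\mathbf n_{\mathcal D}$. It returns at most $N$ pairs $(x,t)$. Set
$$
\mathbf n_C=\sum_{(x,t)}t\,\mathbf e_{x_C}\qquad(C\in\mathcal C).
$$
All input and output tables are marginals of $\sum t\,\mathbf e_x$, so the problem is solved. A round only scans the positive input cells and updates one cell for each $C$. The number of arithmetic operations is thus polynomial in $N$, $|\mathcal C|$ and $|V|$, however large $M$ is. In [1], passing through $\mathbf n_V$ is set aside as computationally infeasible, but sparsity makes it feasible.

Theorem S.1 asserts that one particular algorithm also solves this problem, so we prove that as well. Suppose that $\mathcal C$ has a rooted junction tree $T_{\mathcal C}$, whose nodes we call *cliques*, and that $\bigcup\mathcal C=V$. As in [1], we arrange that $\bigcup\mathcal D=V$ by giving each unobserved variable an arbitrary one-variable table of total $M$.

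The algorithm keeps a working junction tree $T$ with tables, initially that of $\mathbf n_{\mathcal D}$. Each set of $T$ is assigned an *owner*, which is a clique containing it.

> **Collect.** Visit the cliques $C$ in postorder.
>
> 1. While an edge $(A,B)$ of $T$ has both ends owned by $C$, contract it to the set $A\cup B$, with table $\mathbf n_A\vee\mathbf n_B$ and owner $C$.
> 2. Save the tables owned by $C$.
> 3. If $C$ has a parent $P$, replace each set $A$ owned by $C$ by $A\cap P$, marginalize its table accordingly, and make $P$ its owner.
>
> **Distribute.** At the root, output the saved table. Visit each other clique $C$ after its parent $P$. Starting from $\mathbf n_P\downarrow(C\cap P)$, join the tables saved at $C$ one at a time, in any order. Output the result as $\mathbf n_C$.

*Table 1: The algorithm INITIALIZE of [1], with its recursion unrolled. Step 3 follows the verbal instruction there to sum out $C\setminus P$. The set formula printed beside that instruction has a misprint.*

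**Theorem S.1.** *Under the assumptions above, every join in Table 1 exists, whatever choices are made. The algorithm terminates with a consistent configuration $\mathbf n_{\mathcal C}$ such that $\mathbf n_{\mathcal D}\preceq\mathbf n_{\mathcal C}$.*

*Proof.* We show by induction on $|\mathcal C|$ that, for locally consistent input, all joins exist and all input and output tables are marginals of one table on $V$. This suffices because $\mathcal D\preceq\mathcal C$.

Contraction preserves connectedness, so it keeps $T$ a junction tree. It changes no surviving separator: if $E\ne A$ is a neighbor of $B$, then $A\cap E\subseteq B$, and so $(A\cup B)\cap E=B\cap E$. Hence Step 1 can be completed, preserves local consistency, and only replaces tables by extensions.

Consider $T$ just after Step 1 for the first clique $L$. If $L$ is the root, then $T$ is the single set $V$ and we are done. Otherwise $L$ is a leaf with parent $P$. Put $S=L\cap P$, and let $A_1,\dots,A_\ell$ be the sets owned by $L$. Then
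$$
\text{each }v\in L\setminus S\text{ lies in exactly one set of }T,\text{ and that set is some }A_i. \tag{1}
$$
Indeed, $L$ is the only clique containing $v$, so it owns every set containing $v$. These sets form a nonempty subtree, and Step 1 has left no edge between them.

By (1), Step 3 deletes the variables $L\setminus S$ without changing a separator. It leaves a valid input for $T_{\mathcal C}-L$ on $V'=V\setminus(L\setminus S)$. Apart from forming $\mathbf n_L$, the rest of the run is a run on this input. By induction, one table $\mathbf m$ on $V'$ extends all its input and output tables.

In particular, $\mathbf n_P\downarrow S=\mathbf m\downarrow S$ agrees with each saved table $\mathbf n_{A_i}$ on $A_i\cap S$. By (1), the sets $A_i\setminus S$ partition $L\setminus S$. When $A_i$ is joined, its overlap with the table built so far is therefore exactly $A_i\cap S$. So the joins exist, and $\mathbf n_L$ is a table on $L$ extending $\mathbf m\downarrow S$ and every $\mathbf n_{A_i}$. Since $V'\cap L=S$, the join $\mathbf m\vee\mathbf n_L$ exists, and it is the required table on $V$. ∎

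Observation (1) replaces the auxiliary star junction tree of [1] and the path argument in two trees that justifies it.

## 2 Markov basis (Theorem 3)

Removing one individual at a time also connects the tables with given marginals. For partitions $(A,S,B)$ and $(A,B)$ of $V$, the *degree-two* and *degree-one moves* are, respectively, the nonzero arrays
$$
(\mathbf e_i-\mathbf e_{i'})\otimes\mathbf e_j\otimes(\mathbf e_k-\mathbf e_{k'})
\qquad\text{and}\qquad
(\mathbf e_i-\mathbf e_{i'})\otimes\mathbf e_k, \tag{2}
$$
where $i,i'\in\mathcal X_A$, $j\in\mathcal X_S$ and $k,k'\in\mathcal X_B$.

View a table on $V$ as a multiset of individuals. Exchanging the $B$-values of two individuals who agree on $S$ is a degree-two move. Overwriting the $A$-values of one individual is a degree-one move. If either operation leaves the table unchanged, we skip it.

Let $\mathcal D$ be decomposable, and let $\mathcal U$ be a decomposable collection with union $V\setminus\bigcup\mathcal D$ (empty if all variables are observed). Fix any junction tree $T$ for $\mathcal D\cup\mathcal U$. An edge of $T$ with separator $S$ gives a partition $(A,S,B)$, where $A$ and $B$ are the variables occurring only on its respective sides. Let $\mathcal M$ consist of the degree-two moves for these partitions and the degree-one moves for $(F,V\setminus F)$ with $F\in\mathcal U$.

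**Theorem 3.** *Any two tables on $V$ with the same total and the same marginals $\mathbf n_{\mathcal D}$ are connected by moves of $\mathcal M$, through nonnegative tables with that total and those marginals. If $\mathcal D\preceq\mathcal C$, the marginals of these moves on $\mathcal C$ likewise connect the consistent configurations $\mathbf n_{\mathcal C}\succeq\mathbf n_{\mathcal D}$ of that total.*

*Proof.* Each $D\in\mathcal D$ lies in $A\cup S$ or in $S\cup B$ for every edge, and it misses every set of $\mathcal U$. So all the moves preserve $\mathbf n_{\mathcal D}$.

Let $\mathbf n,\mathbf n'$ be the two tables, and induct on their total $M$. The case $M=0$ is trivial. Otherwise fix an individual $x$ of $\mathbf n'$. It suffices to move $\mathbf n$ to a table containing $x$, since we can then set one copy of $x$ aside in both tables and apply induction.

Root $T$ and visit its sets with parents before children. We maintain an individual $y$ of the current table that agrees with $x$ on all visited sets, starting from an arbitrary $y$. Let $F$ be the next set.

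- If $F\in\mathcal U$, overwrite $y_F$ by $x_F$.
- If $F\in\mathcal D$, the current table has the same $F$-marginal as $\mathbf n'$, so it contains an individual $w$ with $w_F=x_F$. At the root, take $y=w$. Elsewhere, let $(A,S,B)$ be the partition for the edge above $F$, with $F\subseteq S\cup B$. Since $y_S=x_S=w_S$, we may exchange $y_B$ and $w_B$. This gives $y_F=x_F$, and $B$ misses every set visited earlier.

The sets of $T$ cover $V$, so at the end $y=x$. The second assertion follows by extending both configurations to tables on $V$ and marginalizing a path between those tables. ∎

The case with no unobserved variables is Dobra's theorem [8]. The proof in [1] invokes that theorem, whereas the argument above includes it. Making two tables share an individual is a familiar strategy for Markov bases, related to the distance reduction of Takemura and Aoki [9].

## 3 Log-concavity (Theorem 4)

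Let $\mathbf n_{\mathcal C}$ be consistent on a junction tree $T_{\mathcal C}$, and let $\mathcal S$ list the separators, one for each edge. Let $\mathbf z$ be a move of either form in (2). For $F\in\mathcal C\cup\mathcal S$, write $\mathbf n_F$, $\mathbf z_F$ and $\mu_F$ for the marginals of the counts, the move, and the probability distribution of one individual.

By the formula for the distribution of clique counts [10, 1], the integer step size $\delta$ has distribution
$$
p(\delta)\propto\frac{\prod_{C\in\mathcal C}p_C(\delta)}{\prod_{S\in\mathcal S}p_S(\delta)},
\qquad
p_F(\delta)=\prod_{i\in\mathcal X_F}\frac{\mu_F(i)^{m_F(i)}}{m_F(i)!},
\qquad
\mathbf m_F=\mathbf n_F+\delta\,\mathbf z_F. \tag{3}
$$
We take (3) as the definition of $p$. Here $0^0=1$, and $p(\delta)=0$ if some clique count is negative or is positive at a cell of probability zero. We assume that at least one $\delta$ is feasible.

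**Theorem 4.** *For every degree-one or degree-two move, $p$ is log-concave: its support is an interval of integers, and $p(\delta)^2\ge p(\delta-1)p(\delta+1)$ for all $\delta$.*

*Proof.* The support is defined by linear equations and inequalities in $\delta$, so it is an interval. We may therefore assume that $\delta-1$, $\delta$ and $\delta+1$ all lie in it.

Marginalizing (2) onto $F$ just restricts each subscript to $F$, so every entry of $\mathbf z_F$ is $0$ or $\pm1$. A cell with $z_F(i)\ne0$ has $m_F(i)\ge1$ and $\mu_F(i)>0$. Since $(m-1)!\,(m+1)!/(m!)^2=1+1/m$, we get
$$
\frac{p(\delta)^2}{p(\delta-1)p(\delta+1)}=\frac{\prod_{C}Q_C}{\prod_{S}Q_S},
\qquad
Q_F=\prod_{i:\,z_F(i)\ne0}\Bigl(1+\frac1{m_F(i)}\Bigr).
$$
Suppose $S\subseteq C$. Each cell $j$ with $z_S(j)\neq0$ is the restriction of a cell $i$ with $z_C(i)\ne0$, and $m_C(i)\le m_S(j)$. Different cells $j$ give different cells $i$, so $Q_S\le Q_C$. Root the tree at $R$ and pair each separator with the child end of its edge. The ratio is then at least $Q_R\ge1$. ∎

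The pairing of separators with cliques, and of their cells, comes from [1]. The product form (2) and the symmetric ratio treat both kinds of move and both signs together, so no classification of marginal moves is needed.
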